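\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Maj}{\mathrm{Maj}}
\def\P{{\mathbb P}}

\begin{document}
\title{Noise stability and correlation distillation: a high-noise range in which majority is optimal in every odd dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $T_\rho$ be the noise operator on the discrete cube with correlation $\rho$. Mossel and O'Donnell, and later Li and M\'edard, asked whether some majority rule always has the largest $\alpha$-th moment under $T_\rho$ among balanced Boolean functions. We prove this in a high-noise range that does not depend on the dimension. For each $\Lambda\geq3$ there is $\rho_0>0$ such that, if $0<\rho\leq\rho_0$ and $3\leq\alpha\rho\leq\Lambda$, then for every odd $n$ the majority of all $n$ bits is the unique maximizer up to signs of the variables. For integer $\alpha$ in this range, this identifies the optimal $\alpha$-player protocol for non-interactive correlation distillation. The constant $3$ cannot be lowered below $\sqrt{3\pi/2}\approx2.17$. We also answer the corresponding question for trees in the negative: for each $0<\rho<1$ and odd $n\geq5$, there is a tree on which no optimal protocol consists of majority rules.
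\end{abstract}

\section{Introduction}

Let $\epsilon\in(0,1/2)$ be a crossover probability, let $\rho=1-2\epsilon$, and let $T_\rho$ be the corresponding noise operator. The $\alpha$-stability of a Boolean function $f:\{-1,1\}^n\to\{-1,1\}$ is
$$
\E\Big(\frac{1+T_\rho f}{2}\Big)^\alpha,\qquad \alpha>1.
$$
We ask which balanced $f$, that is, which $f$ with $\E f=0$, makes it largest. This is the balanced case of the problem studied by Li and M\'edard \cite{LM}. For odd $m$, write $\Maj_m(x)=\sgn(x_1+\cdots+x_m)$.

\textbf{Non-interactive correlation distillation (NICD)}. A uniform string is sent to $k$ players through independent binary symmetric channels. Each player applies a balanced Boolean function, and the protocol succeeds if all outputs coincide. Mossel and O'Donnell \cite{MO} showed that the players should use one common function. If they use $f$, the success probability is the sum of the $k$-stabilities of $f$ and $-f$. Conjecture O of \cite{MO} says that, for odd $n$, the best antisymmetric choice is always $\Maj_m$ for some odd $m\leq n$. Li and M\'edard asked the same question for $\alpha$-stability.

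\textbf{Earlier results}. Fix an odd $n$ and $\rho$. Then $\Maj_n$ is optimal once $\alpha$ is large enough \cite{MO,LM}, but the threshold obtained there is exponential in $n$. With $n$ unrestricted, Mossel, O'Donnell, Regev, Steif and Sudakov \cite{MORSS} found the optimal success probability up to a factor $k^{o(1)}$. The Majority Is Stablest theorem \cite{MOO} assumes small influences and has an error term.

The known exact results for balanced functions that hold in all dimensions have optimizers depending on one or three bits. Yu \cite{Yu} proved dictator optimality for $2\leq\alpha\leq3$. Javanmard, Mirrokni and Woodruff \cite{JMW} reached order $9$ for the symmetrized problem. Ky \cite{Ky} showed, with computer assistance, that dictators are optimal at all noise levels exactly up to $\alpha\approx9.86$, and described the transition to $\Maj_3$ just above that order.

\textbf{Exact optimality of majority}. Our main result, Theorem \ref{thm:main}, concerns the range $3\leq\alpha\rho\leq\Lambda$, where $\Lambda$ is arbitrary and $\rho$ is small in terms of $\Lambda$ only. In this range $\Maj_n$ is the unique optimizer, up to signs, for every odd $n$. No assumption is made on influences. Thus, for suitable fixed $k$ and $\rho$, the players should use all their bits however long the odd-length string is. This proves Conjecture O in the stated range. We do not prove it for all parameters.

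As $\rho\to0$ with $\alpha\rho$ fixed, only the degree-1 Fourier coefficients remain visible. The limiting problem can be solved with an inequality of Ky and Dang \cite[Section 2.1]{KD}, which is the closest earlier work. They also obtain asymptotic stability estimates for these coefficients in which the parity of integer weights plays a role. The difficulty here is to return to a fixed $\rho>0$. Doing so changes the normalized objective by $O(\rho)$, while $\Maj_n$ leads $\Maj_{n-2}$ by only $O(n^{-2})$. We first use a remainder term in the Ky--Dang inequality to show that a maximizer is very close to a threshold function with integer weights. We then compare such functions with $\Maj_n$, with an error that is a small fraction of the gap between them.

\textbf{Trees}. The concluding section of \cite{MORSS} asks whether every NICD instance on a tree has an optimal protocol made of majority rules. Theorem \ref{thm:tree} gives a counterexample for every $0<\rho<1$ and every odd $n\geq5$.

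Section \ref{sec:noise} collects facts about the noise operator. Section \ref{sec:main} contains the main theorem and its proof, and Section \ref{sec:tree} treats trees. Section \ref{sec:discussion} lists what remains open.

\section{Noise operator and the high-noise limit}\label{sec:noise}

Expectations and norms refer to the uniform measure on $\{-1,1\}^n$; see \cite{OD} for background. We identify a function $g$ with its multilinear expansion, so that $T_\rho g(x)=g(\rho x)$. Its partial derivatives are denoted by $D_ig$, and its degree-1 part by $g^{(1)}=\sum_i\hat g(i)x_i$. We put $\sgn 0=1$, and $|\cdot|$ is the Euclidean norm of a vector.

Hypercontractivity states that $\|T_\theta g\|_p\leq\|T_{\theta\sqrt{p-1}}\,g\|_2$ for $p\geq2$. In particular,
\begin{equation}\label{eq:gap}
\|T_\theta(g-\E g)\|_p\leq C_p\theta\|g\|_p,\qquad 0\leq\theta\leq1.
\end{equation}
We measure perturbations in the norm
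$$
\|d\|_*=\|T_rd\|_2,\qquad r=1/6.
$$

Write $\lambda=\alpha\rho$. Unless stated otherwise, $3\leq\lambda\leq\Lambda$ and $\rho$ is small. Positive constants $c,C$ may depend on $\Lambda$ and on fixed exponents, but never on $n$. For $g$ of mean zero, define
$$
F_g=\rho^{-1}T_\rho g,\qquad \Theta(y)=(1+\rho y)_+^{\alpha},
$$
$$
V(g)=\E\Theta(F_g),\qquad V_0(g)=\E e^{\lambda g^{(1)}}=\prod_{i=1}^n\cosh(\lambda\hat g(i)),\qquad R=V-V_0.
$$
For balanced Boolean $f$, the $\alpha$-stability equals $2^{-\alpha}V(f)$.

\begin{lem}\label{lem:smooth}
Let $g,d_1,\dots,d_j$ have mean zero, where $0\leq j\leq4$ and $g$ is bounded by an absolute constant. The $j$-th derivatives of $V$ and $R$ satisfy
$$
|D^jV(g)[d_1,\dots,d_j]|\leq C\prod_l\|d_l\|_*,\qquad
|D^jR(g)[d_1,\dots,d_j]|\leq C\rho\prod_l\|d_l\|_*.
$$
\end{lem}

\begin{proof}
For fixed $p$, small $\rho$ and $\E d=0$, hypercontractivity gives
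\begin{equation}\label{eq:hyper}
\|F_d\|_p\leq C\|d\|_*,\qquad \|F_d-d^{(1)}\|_p\leq C\rho\|d\|_*.
\end{equation}
Bessel's inequality for the product measure with mean $\rho x$ shows that $\sum_i(D_iF_g(x))^2\leq\|g\|_\infty^2/(1-\rho^2)$ at every $x$. By the concentration inequality for functions of bounded gradient \cite{BG}, $\E e^{tF_g}\leq e^{Ct^2}$ for real $t$. The same bound holds for $g^{(1)}$. Also,
$$
|\Theta^{(j)}(y)-\lambda^je^{\lambda y}|\leq C\rho e^{C|y|},\qquad j\leq5.
$$
Indeed, Taylor's formula applies for $|y|\leq1/(2\rho)$, and otherwise both terms are at most $Ce^{\lambda|y|}$. The derivatives of $V$ and $V_0$ are $\E[\Theta^{(j)}(F_g)\prod F_{d_l}]$ and $\E[\lambda^je^{\lambda g^{(1)}}\prod d_l^{(1)}]$. H\"older's inequality now gives both assertions.
\end{proof}

The next fact is the usual compression argument \cite{MO,LM}.

\begin{lem}\label{lem:mono}
Every maximizer of $V$ among balanced Boolean functions becomes monotone increasing after some variables are negated.
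\end{lem}

\begin{proof}
Write $f=f_0+x_iD_if$. The function $f_0+x_i|D_if|$ is also balanced and Boolean. If $D_if$ takes both signs, then $T_\rho|D_if|>|T_\rho D_if|$ everywhere, so this replacement increases $V$ by strict convexity.
\end{proof}

\section{Main results}\label{sec:main}

\begin{thm}\label{thm:main}
For every $\Lambda\geq3$ there is $\rho_0>0$ with the following property. Let $0<\rho\leq\rho_0$ and $3\leq\alpha\rho\leq\Lambda$. Then, for every odd $n$ and every balanced $f:\{-1,1\}^n\to\{-1,1\}$,
$$
\E\Big(\frac{1+T_\rho f}{2}\Big)^\alpha\leq\E\Big(\frac{1+T_\rho\Maj_n}{2}\Big)^\alpha.
$$
Equality holds if and only if $f(x)=\Maj_n(\sigma_1x_1,\dots,\sigma_nx_n)$ for some $\sigma\in\{-1,1\}^n$.
\end{thm}

The proof occupies the next three subsections.

\subsection{The limiting problem}

For $0<u\leq1$ and $s=1/u$, set
$$
B(u)=\frac{\Gamma(s/2)}{\sqrt\pi\,\Gamma((s+1)/2)},\qquad B(0)=0.
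$$
This is an increasing bijection of $[0,1]$. Each degree-1 coefficient of $\Maj_n$ equals $B(1/n)$. Stirling's formula and Watson's bound $\Gamma(x+1)/\Gamma(x+\frac12)\geq\sqrt{x+1/4}$ from \cite{Wat} give
\begin{equation}\label{eq:B}
B(u)^2=\frac2\pi u\Big(1+\frac u2+O(u^2)\Big),\qquad B(u)^2\geq\frac2\pi u\Big(1+\frac u2\Big).
\end{equation}
We will also use the beta integral
\begin{equation}\label{eq:beta}
\frac{u}{B(u)}=\int_0^\infty(\cosh\theta)^{-1-1/u}\,d\theta.
\end{equation}
It shows that $u/B(u)$ is increasing. We give this ratio the value $0$ at $u=0$.

The bound $\bar u\leq1$ below is the inequality of Ky and Dang \cite{KD}. We include a proof because we need the remainder.

\begin{lem}\label{lem:path}
Let $f$ be a nonconstant monotone Boolean function with $a_i=\hat f(i)$, and let $p$ be a probability vector. Define $\theta_i(\tau)\geq0$ by $\cosh\theta_i(\tau)=e^{p_i\tau}$, and put
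$$
J_p(f)=\int_0^\infty e^{-\tau}\sum_i\frac{\theta_i'}{\cosh\theta_i}\,
\E\Big[D_if\cdot\Big(\cosh\Big(\sum_{j\neq i}\theta_jx_j\Big)-1\Big)\Big]d\tau\geq0.
$$
Then
\begin{equation}\label{eq:path}
\sum_i\frac{p_ia_i}{B(p_i)}+J_p(f)\leq1.
\end{equation}
Let $u_i=B^{-1}(a_i)$ and $\bar u=\sum_iu_i$. Then $\bar u\leq1$, and $J_p(f)\leq1-\bar u$ for $p_i=u_i/\bar u$.
\end{lem}

\begin{proof}
Let $\Delta(\theta)=\frac12[f(\tanh\theta)-f(-\tanh\theta)]$, with $\tanh$ applied to each coordinate. Then $\Delta(0)=0$, $\Delta\leq1$, and
$$
\frac{\partial\Delta}{\partial\theta_i}=\frac{\E[D_if\cdot\cosh(\sum_{j\neq i}\theta_jx_j)]}{\cosh\theta_i\prod_j\cosh\theta_j}.
$$
Integrate along $\theta(\tau)$. On this curve $\prod_j\cosh\theta_j=e^\tau$, which equals $(\cosh\theta_i)^{1/p_i}$ whenever $p_i>0$. Since $\E D_if=a_i$, formula \eqref{eq:beta} yields \eqref{eq:path}.

Now take $p_i=u_i/\bar u$. If $\bar u>1$, then $a_i>B(p_i)$ whenever $p_i>0$, contradicting \eqref{eq:path}. Hence $\bar u\leq1$. Monotonicity of $u/B(u)$ then gives $p_ia_i/B(p_i)\geq u_i$, which proves the last claim.
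\end{proof}

\begin{lem}\label{lem:concave}
For $\lambda\geq3$, the function $\chi(u)=\log\cosh(\lambda B(u))$ satisfies $\chi'\geq2$ and $\chi''\leq-c$ on $(0,1]$.
\end{lem}

\begin{proof}
Let $s=1/u$ and
$$
\beta(s)=-\frac{d}{ds}\log B(1/s)=\sum_{j\geq0}\frac{(-1)^j}{s+j}=\int_0^\infty e^{-st}\ell(t)\,dt,\qquad \ell(t)=\frac1{1+e^{-t}}.
$$
Then $\chi'=\lambda B\tanh(\lambda B)s^2\beta$. With $y=2\lambda B$ and $Q=\frac d{ds}(s^2\beta)$, this gives
\begin{equation}\label{eq:logchi}
(\log\chi')'=-s^2\beta\Big[\frac{Q}{(s\beta)^2}-1-\frac y{\sinh y}\Big].
\end{equation}
Integration by parts shows that
$$
s\beta=\frac12+\int_0^\infty e^{-st}\ell'(t)\,dt,\qquad Q=\frac12-\int_0^\infty te^{-st}\ell''(t)\,dt.
$$
Since $0<\ell'\leq1/4$ and $\ell''\leq0$, we have $\frac12\leq s\beta\leq\min(\frac12+\frac u4,\log2)$. Moreover, $Q\geq1/2$ and $Q$ decreases in $s$.

Suppose that $u\leq2/3$, and put $z=u+u^2/4\leq7/9$. Then $Q/(s\beta)^2-1\geq(1-z)/(1+z)$, and $y^2\geq22.9z$ by \eqref{eq:B}. The power series of
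$$
\frac{\sinh\sqrt{22.9z}}{\sqrt{22.9z}}-\frac{1+z}{1-z}
$$
has no constant term. Its coefficients of $z,z^2,z^3$ are positive, and all later ones are negative. At $z=7/9$ the first term exceeds $8.05$ and the second equals $8$. The difference is therefore positive on $(0,7/9]$, and is of order $z$ near zero.

Suppose that $u\geq2/3$. Then $Q\geq Q(3/2)=9G-3-3\pi/2>0.53$, where $G=0.91596\ldots$ is Catalan's constant. Thus $Q/(s\beta)^2>1.1$. On the other hand, \eqref{eq:B} gives $y>4.51$, so $y/\sinh y<0.1$.

In both cases the bracket in \eqref{eq:logchi} is at least $cu$. Hence $(\log\chi')'\leq-c$ and $\chi'\geq\chi'(1)=\lambda\tanh(\lambda)\log2\geq2$.
\end{proof}

\begin{prop}\label{prop:limit}
Let $n$ be odd, let $\lambda\geq3$, and let $f$ be balanced, monotone and Boolean. Then
$$
V_0(\Maj_n)-V_0(f)\geq c\,\delta(f),\qquad\text{where}\quad
\delta(f)=\sum_i\Big(u_i-\frac1n\Big)^2+(1-\bar u).
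$$
Moreover, $\delta(f)=0$ only for $f=\Maj_n$.
\end{prop}

\begin{proof}
We have $\log V_0(f)=\sum_i\chi(u_i)$ and $\log V_0(\Maj_n)=n\chi(1/n)$. Expand $\chi$ at $1/n$, and use Lemma \ref{lem:concave} and $V_0\geq1$. If $\delta(f)=0$, then $\E[f\sum x_i]=\E|\sum x_i|$, which forces $f=\Maj_n$.
\end{proof}

\subsection{Smoothed threshold functions}

Let $h>0$ be small. Call a unit vector $w\in[0,\infty)^n$ \emph{$h$-admissible} if
$$
\kappa(w):=\sum_iw_i^4\leq2h^2.
$$
In this subsection $w$ is $h$-admissible and $Z=\sum_iw_ix_i$. The elementary bound $\sin^2t\geq c(t^2-t^4/9)$ gives $\sum_i\sin^2(w_i\xi)\geq c\xi^2$ for $|\xi|\leq2/h$. Hence, for $0\leq\theta\leq1/2$,
\begin{equation}\label{eq:decay}
|T_\theta e^{i\xi Z}|=\prod_j|\cos w_j\xi+i\theta x_j\sin w_j\xi|\leq e^{-c\xi^2},\qquad|\xi|\leq2/h.
\end{equation}
Since $\max_jw_j$ is small, this remains true if two factors are deleted.

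The first lemma is a weighted form of Esseen's small-ball argument \cite{Ess}.

\begin{lem}\label{lem:slab}
For $t\geq h$ we have $\P(|Z|\leq t)\leq Ct$. If $d$ is bounded by an absolute constant and $A=\E[|d|\min(\max(|Z|,h),1)]$, then
$$
\|d\|_*\leq CA^{3/4}h^{-1/2}.
$$
\end{lem}

\begin{proof}
Let $\|q\|_2=1$ and $H=(T_rq)^4$. Expand $q$ into homogeneous parts. A product of four parts of total degree $j$ has degree at most $j$. By hypercontractivity, its contribution to $H$ has $L^2$ norm at most $(\sqrt7r)^j$. Since $2\sqrt7r<1$, summation gives $\|T_2H\|_2\leq C$. Thus
$$
|\E He^{i\xi Z}|\leq\|T_2H\|_2\|T_{1/2}e^{i\xi Z}\|_2\leq Ce^{-c\xi^2},\qquad|\xi|\leq2/h.
$$
Majorize $1_{[-t,t]}$ by a Fej\'er kernel whose Fourier transform is supported on $[-1/t,1/t]$ and bounded by $Ct$. We obtain
$$
\E[(T_rq)^41_{|Z|\leq t}]\leq Ct,\qquad t\geq h.
$$
Taking $q=1$ proves the first assertion.

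Split the cube into dyadic shells on which $\min(\max(|Z|,h),1)$ is comparable to $t=2^lh\leq1$. By H\"older's inequality, such a shell contributes at most $C(A/t)^{3/4}t^{1/4}$ to $|\E[d\,T_rq]|$. For the outermost shell, use $\|T_rq\|_4\leq1$. Sum over $l$ and take the supremum over $q$.
\end{proof}

Define
$$
\varphi_h(z)=\frac2\pi\int_0^\infty m(h\xi)\frac{\sin\xi z}{\xi}\,d\xi,\qquad g_{w,h}=\varphi_h(Z),
$$
where $m$ is one of the following two kernels.
\begin{itemize}
\item The \emph{smooth kernel} is a fixed smooth function supported on $[0,2]$ and equal to $1$ near $0$. In this case $\varphi_h$ is the convolution of $\sgn$ with a Schwartz function at scale $h$, so
\begin{equation}\label{eq:schwartz}
|\varphi_h(z)-\sgn z|\leq C(1+|z|/h)^{-4}.
\end{equation}
\item The \emph{lattice kernel} is $m(t)=(t/\sin t)1_{[0,\pi/2]}(t)$. Dirichlet's integral shows that $\varphi_h(z)=\sgn z$ whenever $z/h$ is an odd integer.
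\end{itemize}
Both kernels have bounded variation and satisfy $m(t)=1+O(t^2)$. Consequently $g_{w,h}$ is odd and bounded by an absolute constant. Let $\mathbf e=(n^{-1/2},\dots,n^{-1/2})$.

\begin{lem}\label{lem:average}
For either kernel,
$$
|R(g_{w,h})-R(g_{\mathbf e,h})|\leq C\rho\,(\kappa(w)-1/n).
$$
\end{lem}

\begin{proof}
Let two coordinates $(w_i,w_j)$ vary in the disc whose radius $b$ is their original Euclidean norm. By \eqref{eq:decay} with two factors deleted, the derivatives of $g_{w,h}$ in these variables, of orders one to four, are bounded in $\|\cdot\|_*$. Lemma \ref{lem:smooth} then bounds the derivatives of $R(g_{w,h})$ of order at most four by $C\rho$.

This function of $(w_i,w_j)$ is invariant under sign changes and interchange. Its cubic Taylor polynomial at the origin is therefore of the form $c_0+c_1(w_i^2+w_j^2)$. On the circle of radius $b$, its second derivative in the angle is thus $O(\rho b^4)$. The first derivative vanishes at the angle $\pi/4$. It follows that replacing $w_i^2$ and $w_j^2$ by their average changes $R$ by at most $C\rho(w_i^2-w_j^2)^2$.

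The same operation lowers $\kappa$ by $(w_i^2-w_j^2)^2/2$, so it preserves admissibility. Apply it repeatedly to the largest and smallest coordinates. The vectors converge to $\mathbf e$, and the bounds telescope.
\end{proof}

Next we show that the gradient of $V$ at $g_{w,h}$ is nearly a function of $Z$. Put $c_\lambda=\lambda^2\sqrt{2/\pi}\,e^{\lambda^2/\pi}$.

\begin{lem}\label{lem:gradient}
There is an increasing function $\psi$, depending only on $\lambda$ and $\rho$, such that $\psi(0)=0$, $|\psi(z)|\leq Ce^{C|z|}$, and $\psi'-c_\lambda\to0$ uniformly on $[-1,1]$ as $\rho\to0$, uniformly in $\lambda\in[3,\Lambda]$. For either kernel, $g=g_{w,h}$ and $\E d=0$, it satisfies
$$
DV(g)[d]=\E[d\,(\psi(Z)+e)],\qquad DV_0(g)[d]=\E[d\,(c_\lambda Z+e_0)],
$$
where $e,e_0$ do not depend on $d$ and $\|e\|_{12}+\|e_0\|_{12}\leq Ch^{3/2}$. The function $\psi(Z)+e$ differs from $\rho^{-1}T_\rho\Theta'(F_g)$ by a constant.
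\end{lem}

\begin{proof}
Let $P_\theta\eta(z)=\E\eta(\theta z+\sqrt{1-\theta^2}\,\gamma)$, where $\gamma$ is standard Gaussian, and let $G_\theta=P_\theta\sgn$. The sum $Y=\sum_iw_i^3x_i$ satisfies $\|Y\|_p\leq C\kappa^{3/4}\leq Ch^{3/2}$ for each fixed $p$.

For $\xi\leq h^{-1/4}$, expansion of the logarithms of the factors in \eqref{eq:decay} gives
$$
\big|T_re^{i\xi Z}-e^{ir\xi Z-(1-r^2)\xi^2/2}\big|\leq Ce^{-c\xi^2}(\xi^3|Y|+\xi^4\kappa).
$$
Larger values of $\xi$ contribute negligibly, by \eqref{eq:decay}. Integration therefore yields
\begin{equation}\label{eq:profile}
\|T_rg-G_r(Z)\|_p\leq Ch^{3/2}.
\end{equation}

Suppose that $\eta$ and its first four derivatives are bounded by $Ce^{C|z|}$. We claim that, up to an additive constant,
\begin{equation}\label{eq:transfer}
T_\theta[\eta(Z)]=(P_\theta\eta)(Z)+O(\theta h^{3/2})\quad\text{in }L^p.
\end{equation}
Let $L=\sum_ix_iD_i$ and $\eta_s=P_s\eta$. Then $s\partial_sT_s=LT_s$ and $s\partial_s\eta_s=z\eta_s'-\eta_s''$. By Taylor's formula,
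$$
E_s:=L[\eta_s(Z)]-Z\eta_s'(Z)+\eta_s''(Z)=\tfrac23\eta_s'''(Z)Y+O(s^4\kappa e^{C|Z|}).
$$
Since $\eta_s'''=s^3P_s\eta'''$, we have $\|E_s\|_p\leq Cs^3h^{3/2}$. The error in \eqref{eq:transfer} is $-\int_\theta^1T_{\theta/s}E_s\,ds/s$, so \eqref{eq:gap} proves the claim.

Put $K=G_\rho/\rho$. It vanishes at zero, and its derivatives of orders one to four are bounded uniformly in $\rho$. Apply $\rho^{-1}T_{\rho/r}$ to \eqref{eq:profile}, using \eqref{eq:gap} and \eqref{eq:transfer}. All functions involved are odd, so no constant appears, and
$$
\|F_g-K(Z)\|_p\leq Ch^{3/2}.
$$
By the exponential moment bounds, $\Theta'(F_g)=\Theta'(K(Z))+O(h^{3/2})$ in $L^p$. Apply $\rho^{-1}T_\rho$ and use \eqref{eq:transfer} with $\eta=\Theta'\circ K$. This proves the formula for $DV$, with
$$
\psi'=P_\rho[(\Theta''\circ K)K']>0.
$$
As $\rho\to0$, we have $K(z)\to\sqrt{2/\pi}\,z$ and $K'\to\sqrt{2/\pi}$, so $\psi'\to c_\lambda$ locally uniformly. The formula for $DV_0$ follows by letting $\rho\to0$ with $g$ and $\lambda$ fixed.
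\end{proof}

\subsection{Identification of the maximizer}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose that the theorem fails for some $\Lambda$. Then there is a sequence of instances with $\rho\to0$, $\lambda\in[3,\Lambda]$ and $n$ odd, each having a maximizer $f$ that is not of the stated form. By Lemma \ref{lem:mono}, we may take $f$ monotone and different from $M=\Maj_n$. All limits below are along this sequence.

Use the notation $a_i,u_i,\bar u$ of Lemma \ref{lem:path}, and let $\delta=\delta(f)$. Since $V(f)\geq V(M)$,
\begin{equation}\label{eq:start}
c\delta\leq V_0(M)-V_0(f)\leq R(f)-R(M).
\end{equation}
The right side is $O(\rho)$, so $\delta\to0$. In bounded dimension there are finitely many Boolean functions, and this would force $f=M$. Hence $n\to\infty$.

\medskip\noindent\emph{Step 1: $\delta=o(1/n)$.}
Let $w=a/|a|$ and $Z=\sum w_ix_i$. By \eqref{eq:B},
$$
|a|^2\geq\tfrac2\pi(1-\delta),\qquad\kappa=\kappa(w)\leq C(\delta+1/n).
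$$
Choose $h^2$ to be a large constant multiple of $\delta+1/n$, so that $w$ and $\mathbf e$ are $h$-admissible.

Let $b_i$ be the degree-1 coefficients of $\sgn Z$. Lemma \ref{lem:slab}, applied at scale $\sqrt\kappa$, gives $b_i\leq\P(|Z|\leq2w_i)\leq C(w_i+\sqrt\kappa)$. Apply \eqref{eq:path} to $\sgn Z$ with $p_i=w_i^2$. Using \eqref{eq:B} and $\sum w_i^3\leq\sqrt\kappa$, we get
$$
\E|Z|=\sum_ib_iw_i\leq\sqrt{2/\pi}+C\sum_ib_iw_i^3\leq\sqrt{2/\pi}+C\kappa.
$$
Thus $\E[|f-\sgn Z||Z|]=\E|Z|-|a|\leq Ch^2$.

Take $g=g_{w,h}$ with the smooth kernel, and let $d=f-g$. By \eqref{eq:schwartz} and Lemma \ref{lem:slab},
\begin{equation}\label{eq:close}
\E|dZ|\leq Ch^2,\qquad\E|d|\leq Ch,\qquad\|d\|_*\leq Ch.
\end{equation}

We need to exclude disagreements far from the hyperplane $Z=0$. By \eqref{eq:gap}, \eqref{eq:hyper}, \eqref{eq:close} and Lemma \ref{lem:gradient}, the gradient of $V$ at $f$ equals $\psi(Z)+e_f$ up to a constant, with $\|e_f\|_{12}\leq Ch$. Since $V$ is convex and $f$ is a maximizer, this gradient is at least as large at each point of $\{f=1\}$ as at each point of $\{f=-1\}$.

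Call $x$ good if $|e_f(x)|\leq c_\lambda/8$. If a good point with $Z\geq1$ had $f=-1$, then all good points with $Z\leq1/2$ would have $f=-1$. By the central limit theorem, this contradicts balance. The case $Z\leq-1$ is similar. Therefore
$$
\P(f\neq\sgn Z,\ |Z|\geq1)\leq Ch^{12}.
$$

Now write
$$
DR(g)[d]=\E[d\,(\psi(Z)-c_\lambda Z)]+\E[d\,(e-e_0)].
$$
In the first term, the region $|Z|\leq1$ contributes $o(1)\E|dZ|=o(h^2)$. The other region contributes $O(h^4)$, by the preceding probability bound, Cauchy--Schwarz and \eqref{eq:schwartz}. The second term is $O(h^{11/12}h^{3/2})$. Taylor's formula and Lemma \ref{lem:smooth} give
$$
R(f)-R(g_{w,h})=DR(g)[d]+O(\rho\|d\|_*^2)=o(h^2).
$$
The same calculation gives $R(M)-R(g_{\mathbf e,h})=o(h^2)$, since $M$ agrees with its own threshold function everywhere. By Lemma \ref{lem:average}, $R(f)-R(M)=o(h^2)$. Hence \eqref{eq:start} reads $\delta=o(\delta+1/n)$, as required.

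\medskip\noindent\emph{Step 2: the weights are nearly integers.}
We now make new choices of $w$, $Z$ and $h$. Let $p_i=u_i/\bar u$. By Step 1 and Lemma \ref{lem:path}, $J_p(f)=o(1/n)$. Choose $\tau\in[1,2]$ at which its integrand is $o(1/n)$. At this $\tau$ we have $\theta_i=\sqrt{2p_i\tau}(1+O(p_i))$, and $\theta_i'$ is comparable to $\sqrt{p_i}$. Put $w=\theta/|\theta|$, $Z=\sum w_ix_i$ and $Z_i=Z-w_ix_i$. Since $\sum u_i^2=(1+o(1))/n$, we obtain
\begin{equation}\label{eq:weights}
\Big|w-\frac a{|a|}\Big|=O(n^{-3/4}),\qquad\sum_i\Big(w_i^2-\frac1n\Big)^2=o(1/n),
\end{equation}
and
\begin{equation}\label{eq:pivotal}
\sum_iw_i\E[D_if\cdot Z_i^2]=o(1/n).
\end{equation}

By \eqref{eq:weights}, $\sqrt n\,w_i\to1$ in probability when $i$ is chosen with probability $w_i^2$. Hence $n^{-1/2}\sum_iw_i\sin(t\sqrt n\,w_i)\to\sin t$ uniformly on compact sets. The intermediate value theorem supplies $\xi=(\pi+o(1))\sqrt n$ such that
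$$
\sum_iw_i\sin(\xi w_i)=0.
$$
This $\xi$ also satisfies $\sum_iw_i^2(1+\cos\xi w_i)^2\to0$. Therefore
\begin{align*}
\sum_iw_i\E[D_if\cdot\cos\xi Z_i]
&=\E\Big[f\sum_iw_ix_i\cos(\xi Z-\xi w_ix_i)\Big]\\
&=\E\Big[f\cos(\xi Z)\sum_iw_ix_i\cos\xi w_i\Big]\\
&=-\E[fZ\cos\xi Z]+o(1).
\end{align*}
By \eqref{eq:pivotal}, the left side is $\E[fZ]+o(1)$. Both $\E[fZ]$ and $\E|Z|$ tend to $\sqrt{2/\pi}$, so $fZ-|Z|\to0$ in $L^1$. It follows that $\E[|Z|(1+\cos\xi Z)]\to0$. Since $Z$ is asymptotically Gaussian,
$$
\prod_i\cos\xi w_i=\E\cos\xi Z\longrightarrow-1.
$$
Let $v_i\geq0$ be an integer nearest to $\xi w_i/\pi$. The last limit shows that $\sum_i(\xi w_i-\pi v_i)^2\to0$ and that $\sum_iv_i$ is eventually odd.

Set
$$
h=1/|v|,\qquad w'=hv,\qquad Z'=\sum_iw_i'x_i,\qquad M'=\sgn Z'.
$$
Then $h\sqrt n\to1$ and $|w'-w|=o(h)$. Together with \eqref{eq:weights}, this gives
$$
N:=\sum_i(v_i^2-1)^2=o(n).
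$$
Since the $v_i$ are integers, we also have
\begin{equation}\label{eq:N}
0\leq\kappa(w')-\frac1n\leq h^4N,\qquad\Big|h^2-\frac1n\Big|\leq\frac{CN}{n^2}.
\end{equation}
In particular, $w'$ is $h$-admissible. The quotient $Z'/h$ is always odd, so $M'$ is balanced and equals $g_{w',h}$ for the lattice kernel. We use that kernel from now on.

\medskip\noindent\emph{Step 3: comparison of $M'$ with $M$.}
The degree-1 coefficients of $M'$ are
$$
a_i'=\frac2\pi\int_0^{\pi/(2h)}\frac{h\sin(w_i'\xi)}{\sin(h\xi)}\prod_{j\neq i}\cos(w_j'\xi)\,d\xi.
$$
By \eqref{eq:decay} and dominated convergence, $a_i'=(\sqrt{2/\pi}+o(1))w_i'$ uniformly in $i$. Hence
\begin{equation}\label{eq:uprime}
u_i':=B^{-1}(a_i')=(1+o(1))v_i^2/n.
\end{equation}
For $v_i\neq1$, this gives $|u_i'-1/n|\geq c|v_i^2-1|/n$. By Proposition \ref{prop:limit},
$$
V_0(M)-V_0(M')\geq cN/n^2.
$$

Lemma \ref{lem:average} and \eqref{eq:N} bound $|R(M')-R(g_{\mathbf e,h})|$ by $C\rho N/n^2$. Next, $M=g_{\mathbf e,h_0}$ with $h_0=n^{-1/2}$. On their common support, $m(h\xi)$ and $m(h_0\xi)$ differ by at most $C|h^2-h_0^2|\xi^2$. The remaining frequencies are of order $\sqrt n$. Thus \eqref{eq:decay} gives
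$$
\|g_{\mathbf e,h}-M\|_*\leq C(N/n^2+e^{-cn}).
$$
By Lemma \ref{lem:smooth}, we conclude that $|R(M')-R(M)|\leq C\rho N/n^2$ when $N\geq1$. For small $\rho$, therefore,
\begin{equation}\label{eq:latticegap}
V(M')\leq V(M)-c/n^2\qquad\text{if }N\geq1.
\end{equation}

\medskip\noindent\emph{Step 4: comparison of $f$ with $M'$.}
We have $\sum u_i'\leq1$, and $\sum(u_i')^2=(1+o(1))/n$ by \eqref{eq:N} and \eqref{eq:uprime}. From \eqref{eq:B} and Step 1,
$$
(\E|Z'|)^2\leq|a'|^2\leq\frac2\pi\Big(1+\frac1{2n}\Big)+o(1/n)=|a|^2+o(1/n).
$$
Also $\langle a,w'\rangle=|a|-o(h^2)$, because $|w'-a/|a||=o(h)$. Let $d=f-M'$. Then
$$
A:=\E[|d|\min(|Z'|,1)]\leq\E|Z'|-\langle a,w'\rangle=o(h^2).
$$
Since $|Z'|\geq h$ everywhere, Lemma \ref{lem:slab} gives $\|d\|_*^2\leq CA^{3/2}/h=o(A)$. By Lemmas \ref{lem:smooth} and \ref{lem:gradient},
\begin{equation}\label{eq:final}
V(f)-V(M')\leq\E[d\,(\psi(Z')+e)]+o(A).
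\end{equation}

Wherever $d\neq0$, its sign is opposite to that of $Z'$. Hence $\E[d\,\psi(Z')]\leq-c_\lambda A/2$. Moreover,
$$
\E|de|\leq\frac{c_\lambda}4A+2\E\big[|e|1_{|e|>c_\lambda h/4}\big]\leq\frac{c_\lambda}4A+Ch^7.
$$
Thus $V(f)\leq V(M')+Ch^7$. If $N\geq1$, then \eqref{eq:latticegap} gives $V(f)<V(M)$, which is impossible.

So $N=0$ and $M'=M$. In this case $e$ depends only on $\sum x_i$. Each value of $Z'$ in $[-1,1]$ has probability at least $ch$, so $|e|\leq Ch^{3/2-1/12}=o(h)$ there. Furthermore, $\psi(Z')+e$ is nondecreasing in $\sum x_i$, because $T_\rho\Theta'(F_M)$ is. It follows that $\psi(Z')+e$ has the sign of $Z'$ and has absolute value at least $c\min(|Z'|,1)$ everywhere. Now \eqref{eq:final} gives $0\leq-cA+o(A)$. Hence $A=0$ and $f=M$, a contradiction.
\end{proof}

\begin{coro}\label{coro:nicd}
Let $\Lambda$ and $\rho_0$ be as in Theorem \ref{thm:main}. Let $0<\rho\leq\rho_0$, and let $k$ be an integer with $3\leq k\rho\leq\Lambda$. For every odd $n$, a $k$-player protocol on $n$ bits is optimal if and only if all players use $\Maj_n$, after a common change of signs. The supremum of the success probability over all dimensions is
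$$
2\,\E\,\Phi\Big(\frac{\rho\gamma}{\sqrt{1-\rho^2}}\Big)^k,
$$
where $\gamma$ is standard Gaussian with distribution function $\Phi$. No finite protocol attains this supremum.
\end{coro}

\begin{proof}
By H\"older's inequality and Theorem \ref{thm:main},
$$
\E\prod_{j=1}^k(1\pm T_\rho f_j)\leq\prod_{j=1}^kV(\pm f_j)^{1/k}\leq V(\Maj_n).
$$
Majority attains both bounds. Equality in H\"older's inequality forces the $f_j$ to coincide, since they are balanced and $T_\rho$ is injective. This proves the first assertion. Any protocol can be regarded as one in a larger odd dimension, where it is not optimal. The remaining assertions follow from this observation and the central limit theorem.
\end{proof}

\begin{rmk}\label{rmk:sharp}
The constant $3$ in Theorem \ref{thm:main} cannot be replaced by a number smaller than $\sqrt{3\pi/2}$. By \eqref{eq:B},
$$
\log V_0(\Maj_n)=\frac{\lambda^2}\pi+\frac{\lambda^2}{2\pi n}\Big(1-\frac{2\lambda^2}{3\pi}\Big)+O(n^{-2}).
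$$
If $0<\lambda<\sqrt{3\pi/2}$, there are thus odd $m<n$ with $V_0(\Maj_m)>V_0(\Maj_n)$. The same strict inequality holds for $V$ when $\rho$ is small.
\end{rmk}

\section{The tree model}\label{sec:tree}

In the model of \cite{MORSS}, a uniform $n$-bit string is broadcast through a tree whose edges are independent channels of correlation $\rho$. Players occupy some of the vertices, and each applies a balanced Boolean function to the string at that vertex. One may maximize the probability that all players agree, as in \cite{MORSS}, or the probability that all output $1$, as in \cite{LM}.

It was shown in \cite{MORSS}, by joining a star to a path, that different players may have to use different functions. Our example follows their idea of combining a group that prefers a dictator with a group that prefers majority. We place one more player between the groups, far from both.

\begin{thm}\label{thm:tree}
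Let $0<\rho<1$ and let $n\geq5$ be odd. There is a tree with a set of players such that, for either objective, one designated player uses
$$
\sgn(3x_1+x_2+\cdots+x_n)
$$
in every optimal protocol on $n$ bits, up to permutations and signs of the variables. In particular, no optimal protocol on $n$ bits consists of majority rules.
\end{thm}

\begin{proof}
Put a player at a vertex $o$, and attach two paths of length $l$ to $o$. Their interior vertices carry no players. The first path ends at a player, who is adjacent to one further player. The second ends at the unoccupied center of a star with players at its $k$ leaves.

Consider first the probability that everyone outputs $1$. Let $p_1,p_2>0$ be the probabilities that the pair and the star, respectively, output only ones. Let $m_1,m_2\in\R^n$ be the conditional means of the strings at the two path ends, given the respective events. If the player at $o$ uses $f$, then expanding the two conditional densities gives the value
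$$
\frac{p_1p_2}2\Big(1+\rho^l\,\E[f(x)\langle m_1+m_2,x\rangle]+O(\rho^{2l})\Big).
$$
For fixed $n$ and $k$ there are finitely many protocols. So, for large $l$, every optimal protocol maximizes $p_1$ and $p_2$, and subject to this maximizes the coefficient of $\rho^l$.

By Parseval's identity, $p_1$ is maximal exactly when the pair uses one common signed dictator. Then $m_1$ is a signed coordinate vector. For the star, $\max_xT_\rho g(x)$ is largest among balanced $g$ exactly for signed copies of $\Maj_n$. Together with H\"older's inequality, this shows that for large $k$ the maximum of $p_2$ requires all leaves to use the same such copy; see also \cite{MO,LM}. After changing signs, $m_2=(b,\dots,b)$, where $b<1$ and $b\to1$ as $k\to\infty$. Fix $k$ so large that also $b>1/3$.

After a permutation, $\langle m_1+m_2,x\rangle=(b\pm1)x_1+bS$, where $S=x_2+\cdots+x_n$. Its correlation with $f$ is at most $\E\max(|b\pm1|,b|S|)$, which is strictly larger for the plus sign. For that sign the bound is attained only by
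$$
f(x)=\sgn((1+b)x_1+bS)=\sgn(3x_1+S),
$$
since $S$ is even and $2<1+1/b<4$. For $n\geq5$, this function is monotone, depends on every coordinate and differs from $\Maj_n$. It is therefore not a majority of any set of signed variables.

Finally, negating all outputs shows that the probabilities of all ones and of all minus ones have the same maximum. The protocols just found consist of odd functions, so they attain both maxima. They are thus also exactly the optimal protocols for agreement.
\end{proof}

\section{Discussion}\label{sec:discussion}

Theorem \ref{thm:main} proves the majority conjecture for stars in a high-noise range that is common to all odd dimensions, and Theorem \ref{thm:tree} disproves its extension to trees. The conjecture for stars remains open in general. Our proof gives no explicit value of $\rho_0$, and its constants deteriorate as $\Lambda$ grows. In particular, it does not treat $\alpha\to\infty$ with $\rho$ fixed, where one may still hope for a threshold independent of $n$.

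The assumption $\alpha\rho\geq3$ is needed for the concavity in Lemma \ref{lem:concave}. Sharper estimates there would lower it, though not past the value in Remark \ref{rmk:sharp}. Even dimensions are not covered, and the tree in Theorem \ref{thm:tree} depends on $n$. It would be interesting to describe all Boolean functions that occur in optimal protocols on trees.

\end{document}
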